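\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ag}{\mathcal{A}^{\gamma}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rp}{\mathcal{R}_{\psi}}
\newcommand{\hR}{\hat{R}_m}
\newcommand{\con}{\mathrm{con}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Note on Exchanging Clipping and Convex Hulls\\ in Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
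\maketitle

\begin{abstract}
Hussain, Shawe-Taylor and Marchand~\cite{hsm} traced an error in a risk bound for multiple kernel learning to a step in which the clipped hinge loss is moved inside a convex hull, as if this could only increase Rademacher complexity. We determine the largest factor by which that step can fail. For $p$ kernels and margin $\gamma$, the factor has order $p\,(1+\ln^2(p\gamma)/\ln(1/\gamma))$ when $2\le p\le 1/\gamma$, and order $1/\gamma$ for larger $p$. For a fixed number of kernels, the factor $1/\gamma$ given by the contraction inequality can therefore be replaced by its \emph{logarithm} on every sample, and two kernels already make the logarithm necessary. We also obtain a risk bound whose complexity term is \emph{additive} over the active kernels.
\end{abstract}

\section{Introduction}

Background on multiple kernel learning (MKL) can be found in~\cite{sbd,cmr,hs}. Its hypothesis class is $\con(\Fcal)$, the convex hull of the union $\Fcal$ of the unit balls of $p$ kernels. Risk bounds at margin $\gamma$ are obtained from the empirical Rademacher complexity $\hR$ of this class after composition with the clipped hinge loss $\Ag$. As explained in~\cite{hsm}, the additive bound announced in~\cite{hs} relied on the inequality
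\begin{equation}\label{eq:exchange}
\hR\bigl(\Ag(\con(\Fcal))\bigr)\ \le\ \Gamma\cdot\hR\bigl(\con(\Ag(\Fcal))\bigr)
\end{equation}
with $\Gamma=1$, which is false. The corrected proof avoids~\eqref{eq:exchange} by first removing the loss with the contraction inequality.

Here we ask for the smallest $\Gamma$ that makes~\eqref{eq:exchange} true. In other words, if no single kernel can fit random labels under the clipped loss, how well can a combination of the kernels fit them? Contraction gives $\Gamma=O(1/\gamma)$. We prove that the exact order is
\[
\bar p\left(1+\frac{\ln^2(\bar p\gamma)}{\ln(1/\gamma)}\right),\qquad \bar p=\min(p,1/\gamma).
\]
This is of order $p\ln(1/\gamma)$ when $2\le p\le\gamma^{-\alpha}$ for a fixed $\alpha<1$.

The upper bound rests on an inverse theorem: a kernel of small clipped complexity has, apart from a few outliers, feature vectors close to a subspace of low dimension. The lower bound uses two kernels whose functions saturate the loss, in such a way that the saturating terms cancel in an average.

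\section{Detailed proof}

\subsection{Preliminaries}

Let $\{(x_i,y_i)\}_{i=1}^m$ be a sample with labels $y_i\in\{-1,+1\}$. Fix $0<\gamma\le1/2$ and write $B=1/\gamma$. The base kernels $\kappa_1,\dots,\kappa_p$ are assumed to satisfy $\kappa_j(x,x)\le1$; under a bound $R^2$, replace $\gamma$ by $\gamma/R$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants keep their values.

A kernel $\kappa$ with feature map $\phi_\kappa$ defines the class $\Fcal_\kappa=\{x\mapsto\langle w,\phi_\kappa(x)\rangle:\|w\|\le1\}$. Put $\Fcal_j=\Fcal_{\kappa_j}$ and $\Fcal=\bigcup_j\Fcal_j$. For $\lambda\in[0,\infty)^p$, the kernel $\kappa^\lambda=\sum_j\lambda_j\kappa_j$ has feature map $(\sqrt{\lambda_j}\phi_{\kappa_j})_j$. The class $\Fcal_{\kappa^\lambda}$ grows with each $\lambda_j$, and the union of these classes over $\sum_j\lambda_j=1$ is the convex hull $\con(\Fcal)$~\cite{hsm}.\footnote{We use the ordinary convex hull, with weights summing to one, for which $\hR(\con(\Hcal))=\hR(\Hcal)$ holds for every class $\Hcal$. In~\cite{hsm} the weights may sum to less than one. The two hulls agree for classes containing $0$, such as $\Fcal$.}

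The clipped hinge loss is $\Ag(s)=\min(1,\max(0,1-s/\gamma))$. For a class $\Hcal$ we write $\Ag(\Hcal)=\{(x,y)\mapsto\Ag(yf(x)):f\in\Hcal\}$.

\begin{definition}[Rademacher complexity]
For $T\subset\Reals^m$, let
\[
\Rcal(T)=\EE\sup_{t\in T}\langle\sigma,t\rangle,\qquad
\Gcal(T)=\EE\sup_{t\in T}\langle g,t\rangle,\qquad
\Rp(T)=\Rcal(\psi(T)).
\]
Here $\sigma$ is uniform on $\{\pm1\}^m$, the vector $g$ is standard Gaussian, and $\psi(s)=\max(-1,\min(1,s))$ acts on each coordinate. The \emph{empirical Rademacher complexity} $\hR$ of a function class is $\frac2m\Rcal(T)$, where $T$ is the set of its value vectors on the sample.
\end{definition}

\begin{definition}[Exchange factor]
$\Gamma(p,\gamma)$ is the least $\Gamma$ for which~\eqref{eq:exchange} holds for all samples and all choices of $p$ base kernels.
\end{definition}

We use the following standard facts~\cite{lt,bm}: $\Rcal(\con(T))=\Rcal(T)$; $\Rcal(T)\le\sqrt{\pi/2}\,\Gcal(T)$; applying a $1$-Lipschitz function to each coordinate does not increase $\Rcal$ (contraction); and $\EE|\langle\sigma,t\rangle|\ge\|t\|/\sqrt2$ (Khintchine).

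Let $\Hcal=-\Hcal$ and $T=\{(y_if(x_i)/\gamma)_i:f\in\Hcal\}$. With $\psi_+=\max(\psi,0)$ we have $\Ag(s)=1-\psi_+(s/\gamma)$ and $\psi(s)=\psi_+(s)-\psi_+(-s)$. Symmetry and contraction then give
\begin{equation}\label{eq:translate}
\frac1m\Rp(T)\ \le\ \hR(\Ag(\Hcal))\ \le\ \frac2m\Rp(T).
\end{equation}
For $\Hcal=\Fcal_\kappa$, the set $T$ is the \emph{ellipsoid}
\[
E=\{(\langle w,v_i\rangle)_i:\|w\|\le1\}
\]
of the vectors $v_i=y_i\phi_\kappa(x_i)/\gamma$, which we may take in a finite-dimensional space. We write $E_j$ for the ellipsoid of $\kappa_j$, whose vectors have norm at most $B$, and $E_\lambda$ for that of $\kappa^\lambda$. Put $E_\cup=\bigcup_jE_j$ and $E_\con=\con(E_\cup)$. By~\eqref{eq:translate}, $\Gamma(p,\gamma)$ is within a factor $2$ of the supremum of $\Rp(E_\con)/\Rp(E_\cup)$.

Four further known results are needed.

\begin{theorem}[\cite{bm}, in the form used in~\cite{hsm}]\label{thm:risk}
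Let $\Hcal$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$ over an iid $m$-sample, with empirical mean $\hat\EE$, all $f\in\Hcal$ satisfy
\[
\EE f\le\hat\EE f+\hR(\Hcal)+3\sqrt{\ln(2/\delta)/(2m)}.
\]
\end{theorem}

\begin{theorem}[\cite{mpr}]\label{thm:union}
If $T_1,\dots,T_N\subset\Reals^m$ consist of vectors of norm at most $r$, then
\[
\Rcal\Bigl(\bigcup_kT_k\Bigr)\le\max_k\Rcal(T_k)+4r\sqrt{\ln(4N)}.
\]
\end{theorem}

\begin{theorem}[\cite{tal}]\label{thm:chain}
For bounded $T\subset\Reals^n$, the quantity $\Gcal(T)$ is within absolute constant factors of
\[
\inf\ \sup_{t\in T}\ \sum_{k\ge0}2^{k/2}\dist(t,N_k).
\]
The infimum is over sets $N_k\subset\Reals^n$ with $|N_0|=1$ and $|N_k|\le2^{2^k}$.
\end{theorem}

\begin{theorem}[\cite{hau,ver}]\label{thm:vc}
Let $d\ge1$. A subset of $[-1,1]^n$ of pseudo-dimension at most $d$ can be covered by $(C/\epsilon)^{2d}$ Euclidean balls of radius $\epsilon\sqrt n$, for $0<\epsilon\le1$. For a class of events of VC dimension at most $d$, the largest difference between probability and frequency in $n$ iid trials has expectation at most $C\sqrt{d/n}$.
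\end{theorem}

\subsection{Clipped complexity of a single kernel}

We first show that vectors near a low-dimensional subspace have small clipped complexity. Sabato, Srebro and Tishby~\cite{sst} proved this with an additional logarithmic factor in the sample size. We use their two-stage covering, and remove the logarithm by means of Theorem~\ref{thm:chain}.

\begin{lemma}\label{lem:lowrank}
For a subspace $\Vcal\subset\Reals^n$ and a bounded set $W\subset\Reals^n$,
\[
\Rp(\Vcal+W)\le C\sqrt{n\dim\Vcal}+C\,\Gcal(W).
\]
In particular, if $E$ is the ellipsoid of $v_1,\dots,v_n$ and $V$ is any subspace of the feature space, then
\begin{equation}\label{eq:lowrank}
\Rp(E)\le C\sqrt{n\dim V}+C\Bigl(\sum_i\dist(v_i,V)^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\dim\Vcal$. The case $d=0$ follows by contraction, so assume $d\ge1$. By Theorem~\ref{thm:chain} there are sets $W_k$ with $|W_k|\le2^{2^k}$ and $\sum_k2^{k/2}\dist(t,W_k)\le C\Gcal(W)$ for all $t\in W$.

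For fixed $t$, the set $\psi(\Vcal+t)$ has pseudo-dimension at most $d$, since $\psi$ is nondecreasing. By Theorem~\ref{thm:vc} it has a net of at most $2^{2^k}$ points at radius $\epsilon_k\sqrt n$, where $\epsilon_k=C2^{-2^{k-1}/d}$. (If $\epsilon_k>1$, the origin is such a net.) Let $N_{k+1}$ be the union of these nets over $t\in W_k$, and let $N_0=\{0\}$. Then $|N_{k+1}|\le2^{2^{k+1}}$, and for $u\in\Vcal$ and $t\in W$,
\[
\dist(\psi(u+t),N_{k+1})\le\dist(t,W_k)+\epsilon_k\sqrt n.
\]
Since $\|\psi(u+t)\|\le\sqrt n$ and $\sum_k2^{k/2}\epsilon_k\le C\sqrt d$, Theorem~\ref{thm:chain} gives the first claim.

For~\eqref{eq:lowrank}, take $\Vcal=\{(\langle w,v_i\rangle)_i:w\in V\}$, and let $W$ be the ellipsoid of the projections $v_i'$ of $v_i$ onto $V^\perp$. Then $E\subset\Vcal+W$ and $\Gcal(W)=\EE\|\sum_ig_iv_i'\|\le(\sum_i\|v_i'\|^2)^{1/2}$.
\end{proof}

We now work towards a converse. Given weights $\omega_1,\dots,\omega_m>0$, put
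\begin{equation}\label{eq:lev}
Q=I+\sum_i\omega_iv_iv_i^\top,\qquad \ell_i=v_i^\top Q^{-1}v_i,\qquad \tau_i=\omega_i\ell_i\le1.
\end{equation}
The $\tau_i$ are the ridge leverage scores~\cite{am} of the weighted sample. The clipped complexity controls them for every choice of weights.

\begin{lemma}\label{lem:lev}
There is an absolute constant $C_0$ with the following property. Let $E$ be the ellipsoid of $v_1,\dots,v_m$, and let $U>0$ satisfy $U\ge C_0\Rp(E)$. Then, for all positive weights,
\[
\sum_i\min\bigl(\sqrt{\tau_i},\ \ell_i/U\bigr)\le U.
\]
\end{lemma}

\begin{proof}
Zero vectors can be discarded. Put $a_i=\min(\sqrt{\tau_i},\ell_i/U)$ and $A=\sum_ia_i$, and suppose that $A>U$. We show that $\Rp(E)\ge cU$, which is a contradiction if $C_0$ is large enough.

Let $g_1,\dots,g_m$ be independent standard Gaussians, and define
\[
\xi_i=\frac14\sqrt{\frac{a_i}{A\ell_i}}\;Q^{-1}v_i,\qquad \xi=\sum_ig_i\xi_i,
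\]
\[
\alpha_i=\langle\xi_i,v_i\rangle=\frac14\sqrt{\frac{a_i\ell_i}{A}},\qquad
\beta_i^2=\EE\langle\xi,v_i\rangle^2.
\]
Since $\xi_i^\top Q\xi_i=a_i/(16A)$, we have $\|\xi_i\|\le1/4$ and
\begin{equation}\label{eq:energy}
\EE\|\xi\|^2+\sum_i\omega_i\beta_i^2=\EE\,\xi^\top Q\xi=\frac1{16}.
\end{equation}
Let $w$ be the projection of $\xi$ onto the Euclidean unit ball with respect to the inner product defined by $Q$. Taking $\sigma_i=\mathrm{sign}(g_i)$ gives $\Rp(E)\ge\sum_i\EE[\sigma_i\psi(\langle w,v_i\rangle)]$. We claim that, for every $i$,
\begin{equation}\label{eq:gain}
\EE[\sigma_i\psi(\langle w,v_i\rangle)]\ge c\min(1,\ \alpha_i,\ \alpha_i/\beta_i).
\end{equation}

Fix the $g_j$ with $j\ne i$, and let $h(t)$ be the value of $\psi(\langle w,v_i\rangle)$ when $g_i=t$. Projections $w,\tilde w$ of points $\xi,\tilde\xi$ onto a convex set satisfy $(w-\tilde w)^\top Q(\xi-\tilde\xi)\ge0$. As $Q\xi_i$ is a positive multiple of $v_i$, the function $h$ is nondecreasing. Hence
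\[
\EE[\sigma_ih(g_i)]=\tfrac12\EE[h(|g_i|)-h(-|g_i|)]\ge\tfrac12\PP(|g_i|\ge1)\,\EE[h(1)-h(-1)].
\]
Put $\xi'=\xi-g_i\xi_i$ and $Y=\langle\xi',v_i\rangle$. If $\|\xi'\|\le1/2$, then $\xi'\pm\xi_i$ lie in the unit ball, so $h(\pm1)=\psi(Y\pm\alpha_i)$. If also $|Y|\le\max(1,\alpha_i)$, then $h(1)-h(-1)\ge\min(1,\alpha_i)$.

The variable $Y$ is centred Gaussian with variance at most $\beta_i^2$. The event $|Y|\le\max(1,\alpha_i)$ therefore has probability at least $c\min(1,\max(1,\alpha_i)/\beta_i)$. Moreover, $\xi'$ is $Y$ times a fixed vector plus a centred vector independent of $Y$. Conditioning on the event thus does not increase $\EE\|\xi'\|^2\le1/16$. By Markov's inequality, $\|\xi'\|\le1/2$ with conditional probability at least $3/4$. This proves~\eqref{eq:gain}.

Call $i$ good if $\omega_i\beta_i^2\le a_i/(8A)$. By~\eqref{eq:energy}, the sum of $a_i$ over good indices is at least $A/2$. For a good index,
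\[
1\ge a_i,\qquad \alpha_i\ge\frac{a_i}4\sqrt{\frac UA},\qquad
\frac{\alpha_i^2}{\beta_i^2}\ge\frac{\tau_i}2\ge\frac{a_i^2}2.
\]
Summing~\eqref{eq:gain} now gives $\Rp(E)\ge c\sqrt{UA}\ge cU$.
\end{proof}

Next we choose the weights by minimising a log-determinant. This is a regularised variant of the changes of density of Lewis~\cite{lew} and Forster~\cite{for}, whose connection with subspace recovery was studied in~\cite{hm}. The result trades outliers against dimension at $K$ consecutive scales, with one budget shared by all of them.

\begin{lemma}[Inverse theorem]\label{lem:inverse}
Let $E$ and $U$ be as in Lemma~\ref{lem:lev}, and suppose that $\|v_i\|\le B$ for all $i$. Let $K\ge1$ be an integer, let $\Lambda>1$ and $\theta_0>0$, and put $\theta_k=2^k\theta_0$. For $0\le k<K$ there are numbers $u_k\ge0$, sets $X_k\subset\{1,\dots,m\}$ and subspaces $V_k$ such that
\[
\sum_{k<K}u_k\le4U,\qquad |X_k|\le u_k/\theta_k,\qquad \dim V_k\le2u_k\theta_k,
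\]
\[
\sum_{i\notin X_k}\dist(v_i,V_k)^2\le8U^2(2\Lambda)^{K-1}+\frac{4UB^2}{\Lambda\theta_k}.
\]
\end{lemma}

\begin{proof}
Put $\Omega_k=\theta_0/(U\Lambda^k)$ for $k<K$, and $\Omega_K=0$. Let $\Theta$ be a continuous function on $(-\infty,\ln\Omega_0]$ with slope $\theta_k^2$ on $(\ln\Omega_{k+1},\ln\Omega_k)$. Choose $\omega\in(0,\Omega_0]^m$ to minimise
\[
\ln\det Q-\sum_i\Theta(\ln\omega_i).
\]
A minimiser exists because the objective tends to infinity when any $\omega_i$ tends to $0$. The derivative of $\ln\det Q$ with respect to $\ln\omega_i$ is $\tau_i$. Increasing or decreasing a single weight therefore shows that, for $0\le k<K$,
\begin{equation}\label{eq:kkt}
\omega_i<\Omega_k\ \Longrightarrow\ \tau_i\ge\theta_k^2,\qquad\qquad
\omega_i>\Omega_{k+1}\ \Longrightarrow\ \tau_i\le\theta_k^2.
\end{equation}
Define
\[
u_k=\frac1{\theta_k}\sum_i\min(\tau_i,\theta_k^2),\qquad
X_k=\{i:\omega_i<\Omega_k\},\qquad
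\mu_k=2+\frac{\Omega_{k+1}B^2}{\theta_k^2},
\]
and let $V_k$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $\mu_k$.

Summing geometric series, and using $\omega_i\le\theta_0/U$, we have
\[
\sum_k\min(\tau_i/\theta_k,\ \theta_k)\le\min(4\sqrt{\tau_i},\ 2\tau_i/\theta_0)\le4\min(\sqrt{\tau_i},\ \ell_i/U).
\]
So $\sum_ku_k\le4U$ by Lemma~\ref{lem:lev}. The bound on $|X_k|$ follows from the first implication in~\eqref{eq:kkt}.

Let $P$ be the orthogonal projection onto $V_k$. As $\mu_k\ge2$,
\[
\tfrac12\dim V_k\le\mathrm{tr}\bigl(PQ^{-1}(Q-I)\bigr)=\sum_i\omega_iv_i^\top PQ^{-1}v_i
\le\sum_i\min(\tau_i,\ \omega_iB^2/\mu_k).
\]
If $\omega_i>\Omega_{k+1}$ then $\tau_i\le\theta_k^2$, and otherwise $\omega_iB^2/\mu_k\le\theta_k^2$. The last sum is therefore at most $u_k\theta_k$.

Finally, for $i\notin X_k$ we have $\omega_i\ge\Omega_k>\Omega_{k+1}$, so that
\[
\dist(v_i,V_k)^2\le\mu_k\ell_i\le\frac{\mu_k}{\Omega_k}\min(\tau_i,\theta_k^2).
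\]
The sum over these $i$ is at most $\mu_ku_k\theta_k/\Omega_k\le2u_kU(2\Lambda)^k+u_kB^2/(\Lambda\theta_k)$. Using $u_k\le4U$ completes the proof.
\end{proof}

\subsection{Upper bounds for MKL}

When kernels are added, so are their numbers of outliers, their dimensions and their squared distances. We can therefore apply Lemma~\ref{lem:inverse} to each base kernel and then Lemma~\ref{lem:lowrank} to the combination.

\begin{lemma}\label{lem:combine}
Put $U_j=C_0\Rp(E_j)$ and $U_*=\max_jU_j$. For all $\lambda\in[0,\infty)^p$ and integers $L,K\ge1$,
\[
\Rp(E_\lambda)\le C\Bigl(1+\frac LK\Bigr)\sum_jU_j+CLH\Bigl(U_*\sum_j\lambda_jU_j\Bigr)^{1/2},
\]
where $H=2^{L(K-1)}+B2^{-L/2}$.
\end{lemma}

\begin{proof}
A kernel with $U_j=0$ vanishes on the sample and can be dropped. Let $\theta_t=2^t/(9U_*)$ and $\Lambda=2^L$. For each kernel, apply Lemma~\ref{lem:inverse} with the starting values $\theta_0,\theta_K,\theta_{2K},\dots$ until all $t\le L$ are covered. This gives $u_{j,t}$, $X_{j,t}$ and $V_{j,t}$ for $0\le t\le L$. Put
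\[
u_t=\sum_ju_{j,t},\qquad X_t=\bigcup_jX_{j,t},\qquad V_t=\bigoplus_jV_{j,t}.
\]
Then $\sum_tu_t\le4(1+L/K)\sum_jU_j$. Also $V_0=\{0\}$, because $\dim V_{j,0}\le8/9$.

For $t<L$, let $I_t$ be the set of $i$ for which $t$ is the first index with $i\notin X_t$. Let $I_L$ contain all remaining $i$. For $t\ge1$ we have $I_t\subset X_{t-1}$, and so
\begin{equation}\label{eq:blockdim}
|I_t|\dim V_t\le4u_{t-1}u_t\le(u_{t-1}+u_t)^2.
\end{equation}
For kernel $j$, the squared distances to $V_{j,t}$ of the points outside $X_{j,t}$ sum to at most $8U_j^22^{2L(K-1)}+36U_jU_*B^22^{-L}$. If $t<L$, this accounts for all of $I_t$. If $t=L$, the points of $X_{j,L}$ add at most $B^2|X_{j,L}|\le36U_jU_*B^22^{-L}$. Writing $v_i^\lambda$ for the vectors of $\kappa^\lambda$, we obtain for every $t$
\begin{equation}\label{eq:blockres}
\sum_{i\in I_t}\dist(v_i^\lambda,V_t)^2\le72H^2U_*\sum_j\lambda_jU_j.
\end{equation}
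Hence
\begin{eqnarray*}
\Rp(E_\lambda)&\le&\sum_{t=0}^L\Rp(E_\lambda|_{I_t})\\
&\le&C\sum_{t=0}^L\sqrt{|I_t|\dim V_t}+C\sum_{t=0}^L\Bigl(\sum_{i\in I_t}\dist(v_i^\lambda,V_t)^2\Bigr)^{1/2}\\
&\le&C\sum_{t=0}^Lu_t+CLH\Bigl(U_*\sum_j\lambda_jU_j\Bigr)^{1/2}.
\end{eqnarray*}
The first line takes a separate supremum on each block of coordinates. The second applies~\eqref{eq:lowrank}, and the third uses~\eqref{eq:blockdim} and~\eqref{eq:blockres}.
\end{proof}

\begin{theorem}\label{thm:upper}
On every sample,
\begin{equation}\label{eq:sum}
\hR\bigl(\Ag(\con(\Fcal))\bigr)\le\hR\bigl(\Ag(\Fcal_{\kappa_1+\dots+\kappa_p})\bigr)\le C\ln(1/\gamma)\sum_{j=1}^p\hR(\Ag(\Fcal_j)).
\end{equation}
If $2\le p\le1/\gamma$, then also
\begin{equation}\label{eq:max}
\hR\bigl(\Ag(\con(\Fcal))\bigr)\le Cp\left(1+\frac{\ln^2(p\gamma)}{\ln(1/\gamma)}\right)\max_{1\le j\le p}\hR(\Ag(\Fcal_j)).
\end{equation}
\end{theorem}

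\begin{proof}
The first inequality in~\eqref{eq:sum} holds by inclusion. For the others, \eqref{eq:translate} allows us to work with $\Rp$. To complete~\eqref{eq:sum}, apply Lemma~\ref{lem:combine} with $\lambda=(1,\dots,1)$, $K=1$ and $L=\lceil2\log_2B\rceil$, for which $H\le2$.

For~\eqref{eq:max}, take
\[
L=\lceil4\log_2(2B/p)\rceil,\qquad K=1+\Bigl\lfloor\frac{\log_2p}{2L}\Bigr\rfloor.
\]
Then $LB2^{-L/2}\le pL2^{-L/4}\le Cp$. Since $K\le C\sqrt p$, we also have $L2^{L(K-1)}\le L\sqrt p\le CpL/K$. Furthermore,
\[
K\ge\frac12\Bigl(1+\frac{\log_2p}{2L}\Bigr)\ge\frac{\log_2B}{4L}.
\]
Whenever $\sum_j\lambda_j\le2$, Lemma~\ref{lem:combine} therefore gives
\begin{equation}\label{eq:fixed}
\Rp(E_\lambda)\le Cp\Bigl(1+\frac LK\Bigr)U_*\le Cp\left(1+\frac{\ln^2(B/p)}{\ln B}\right)U_*.
\end{equation}

Round each weight of a convex combination up to a multiple of $1/p$. This shows that $E_\con$ is covered by at most $\binom{3p}{p}\le8^p$ ellipsoids $E_\lambda$ with $\sum_j\lambda_j\le2$. Each $f\in E_\con$ is a convex combination of points $f_j\in E_j$, so $|\psi(f)|\le\max_j|\psi(f_j)|$ in every coordinate. By Khintchine's inequality and the symmetry of $E_j$,
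\[
\|\psi(f)\|^2\le\sum_j\|\psi(f_j)\|^2\le2\sum_j\Rp(E_j)^2\le CpU_*^2.
\]
Apply Theorem~\ref{thm:union} to the sets $\psi(E_\con\cap E_\lambda)$. It adds at most $CpU_*$ to the bound~\eqref{eq:fixed}, which proves~\eqref{eq:max}.
\end{proof}

This gives a bound on the true error $\err(f)=\PP(yf(x)\le0)$.

\begin{corollary}\label{cor:risk}
Fix $\gamma\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an iid $m$-sample, for every $\lambda\in[0,1]^p$ with support $J\ne\emptyset$ and every $f\in\Fcal_{\kappa^\lambda}$,
\begin{eqnarray*}
\err(f)&\le&\hat\EE[\Ag(yf(x))]+C\ln(1/\gamma)\sum_{j\in J}\hR(\Ag(\Fcal_j))\\
&&+\ 3\sqrt{\frac{|J|\ln(2p)+\ln(2/\delta)}{2m}}.
\end{eqnarray*}
\end{corollary}

\begin{proof}
For each nonempty $J$, apply Theorem~\ref{thm:risk} to the loss class of the kernel $\sum_{j\in J}\kappa_j$, with failure probability $\delta(2p)^{-|J|}$. These probabilities sum to at most $\delta$. Then use~\eqref{eq:sum} and $\err(f)\le\EE[\Ag(yf(x))]$.
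\end{proof}

\subsection{The order of the exchange factor}

For the lower bound we construct a sample with $L$ levels, each able to contribute about $U$ to the clipped complexity. Under either of two kernels, using one level produces a large signal of comparatively low dimension on the later levels, and this signal saturates the loss there. An average of functions from the two kernels can cancel the signal and use all $L$ levels at once. The parameters $q$ and $D$ will allow us to place $q$ copies side by side.

\begin{lemma}\label{lem:example}
There is an absolute constant $C_1\ge1$ with the following property. Let $L,q,D\ge1$ be integers and put $U=D16^L$. There are an integer $n\le U^2/D$, a partition of $\{1,\dots,n\}$ into $L$ levels, and two families of vectors $(v_i^+)_{i\le n}$ and $(v_i^-)_{i\le n}$, with ellipsoids $E^+$ and $E^-$, such that:
\begin{enumerate}
\item[(i)] $\|v_i^\pm\|$ depends only on the level of $i$ and is at most $q\sqrt D\,2^{C_1L}$;
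\item[(ii)] $\Rp\bigl(\frac1{2q}(E^++E^-)\bigr)\ge LU/\sqrt2$;
\item[(iii)] $\Rp(E^\pm+\Lcal)\le C\rho U$, where $\rho=1+(\ln q)/L$ and $\Lcal$ is the space of vectors that are constant on each level.
\end{enumerate}
\end{lemma}

\begin{proof}
Level $b\in\{1,\dots,L\}$ consists of $d_b=D4^{L+b}$ \emph{sites}, each repeated $16^{L-b}$ times. It thus has $n_b=U^2/d_b$ points, and $n=\sum_bn_b\le4^{-L}U^2/D$.

\medskip
\emph{Step 1: random matrices.} For $a<b$ we choose $d_b\times d_a$ matrices $T_{ba}$ whose rows have norm $\sqrt{d_a}$, with two properties.
\begin{enumerate}
\item[(P1)] The operator norm of $T_{ba}$ is at most $C\sqrt{d_b}$.
\item[(P2)] Let $1\le k<b$ and $s\in\Reals$, and let $\eta_a\in\Reals^{d_a}$, $a\le b-k$, be not all zero. Then at most $C2^{-k/2}d_b$ coordinates of $s\one+\sum_{a\le b-k}T_{ba}\eta_a$ have modulus at most $2^{1-k}\max_a\|\eta_a\|$.
\end{enumerate}
Fix $b\ge2$ and draw all rows independently and uniformly from their spheres. The matrix $T_b=[T_{b1}\cdots T_{b,b-1}]$ has fewer than $d_b$ columns. It can be obtained by normalising the row blocks of a standard Gaussian matrix $N$, for which $\EE\|N\|\le2\sqrt{d_b}$~\cite{ver}. The matrix $\EE[N\mid T_b]$ is $T_b$ with each $T_{ba}$ multiplied by a constant in $[1/2,1]$. Jensen's inequality then gives $\EE\|T_b\|\le4\sqrt{d_b}$.

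A coordinate of $T_{ba}\eta_a$ has density at most $C/\|\eta_a\|$. By independence of the blocks, each coordinate in (P2) falls in the stated range with probability at most $C2^{-k}$. Viewed as conditions on a row, these events are slabs in dimension $d_1+\dots+d_{b-k}$, so their VC dimension is at most $C4^{-k}d_b$. Let $\pi_k$ be the supremum over $s$ and $\eta$ of the fraction of coordinates in that range. Theorem~\ref{thm:vc} gives $\EE\pi_k\le C2^{-k}$. Consequently $\|T_b\|/\sqrt{d_b}+\sum_k2^{k/2}\pi_k$ has expectation at most $C$, and some realisation satisfies both (P1) and (P2).

\medskip
\emph{Step 2: the ellipsoids.} Let $h=\lceil4\log_2(2L)\rceil$, so that $L\le2^{h/4}\le4L$. Define
\[
\Lambda_0=1,\qquad \Lambda_k=4^k\,2^{L/k^2}\Lambda_{k-1}\quad(1\le k\le h),\qquad \Lambda_k=\Lambda_h\quad(k>h).
\]
Then $\log_2\Lambda_h\le h(h+1)+2L\le CL$. For $w=(w_1,\dots,w_L)$ with $w_b\in\Reals^{d_b}$, let $f^\pm(w)\in\Reals^n$ take the values
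\[
f_b^\pm(w)=\pm\sqrt{d_b}\,w_b+\sum_{a<b}\Lambda_{b-a}T_{ba}w_a
\]
at the sites of level $b$. Put $E^\pm=\{f^\pm(w):\|w\|\le q\sqrt L\}$. The corresponding vectors on level $b$ have squared norm $q^2L(d_b+\sum_{a<b}\Lambda_{b-a}^2d_a)$, which gives (i).

On level $b$, the vector $\frac1{2q}(f^+(w)+f^-(-w))$ takes the values $\sqrt{d_b}\,w_b/q$. Every assignment of signs to the sites arises in this way from some $w$ with $\|w\|=q\sqrt L$. By Khintchine's inequality, the left side of (ii) is at least $\sum_bd_b4^{L-b}/\sqrt2=LU/\sqrt2$.

\medskip
\emph{Step 3: most levels are quiet.} Fix a choice of sign, and let $f=f^\pm(w)+s$ with $\|w\|\le q\sqrt L$ and $s\in\Lcal$. Put $M_b=\max_{a\le b}\|w_a\|$, with $M_b=0$ for $b\le0$, and let $Z_{b,k}=\max(1,\Lambda_kM_b)$. For $1\le k\le h$, call level $b$ \emph{$k$-quiet} if
\[
Z_{b,k}\le2^{L/k^2}Z_{b-k,k}.
\]
Every level is called $0$-quiet. Since $Z_{b,k}$ is nondecreasing in $b$, the sum
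\[
\sum_{b=1}^L\log_2\frac{Z_{b,k}}{Z_{b-k,k}}\le k\log_2Z_{L,k}\le Ck(L+\ln q)
\]
has nonnegative terms. Hence at most $Ck^3\rho$ levels fail to be $k$-quiet.

\medskip
\emph{Step 4: a quiet level is nearly low-dimensional.} Suppose that level $b$ is $k$-quiet, with $k\ge1$. Write the values of $f$ at its sites as $f_b=o+\nu$, where
\[
o=s_b\one+\sum_{a\le b-k}\Lambda_{b-a}T_{ba}w_a.
\]
We claim that
\begin{equation}\label{eq:quiet}
\|\psi(f_b)-\psi(o)\|^2\le C2^{-k/2}d_b.
\end{equation}
Put $Z=Z_{b-k,k}$. By (P1), the geometric growth of $\Lambda_0,\dots,\Lambda_{k-1}$, and quietness,
\[
\|\nu\|\le C\sqrt{d_b}\,\Lambda_{k-1}M_b\le C\sqrt{d_b}\,4^{-k}Z.
\]
If $Z\le2^k$, this proves~\eqref{eq:quiet}, because $\psi$ is $1$-Lipschitz.

If $Z>2^k$, then $k<b$ and $Z=\Lambda_kM_{b-k}\le\max_{a\le b-k}\|\Lambda_{b-a}w_a\|$. By (P2), all but $C2^{-k/2}d_b$ sites satisfy $|o_i|>2^{1-k}Z$. By the bound on $\|\nu\|$, all but $C4^{-k}d_b$ sites satisfy $|\nu_i|\le2^{-k}Z$. Where both hold, $o_i$ and $o_i+\nu_i$ have the same sign and modulus greater than $1$, so $\psi$ takes the same value on them. This proves~\eqref{eq:quiet}.

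\medskip
\emph{Step 5: summing over levels.} Let $S_{b,k}\subset\Reals^n$ consist of the vectors equal to $\psi(f)$ on level $b$ and to zero elsewhere, over all $(w,s)$ for which level $b$ is $k$-quiet. Each $S_{b,k}$ contains $0$. Let $\zeta_b\in\Reals^{d_b}$ list the sums of the $\sigma_i$ over the repetitions of each site. Then $\EE\|\zeta_b\|\le\sqrt{n_b}$, and so $\Rcal(S_{b,0})\le\sqrt{d_bn_b}=U$.

For $1\le k\le h$, the vector $o$ lies in a fixed subspace of dimension at most $1+2\cdot4^{-k}d_b$. We apply Lemma~\ref{lem:lowrank} to $\psi(o)$, and the Cauchy--Schwarz inequality with~\eqref{eq:quiet} to $\langle\zeta_b,\psi(f_b)-\psi(o)\rangle$. This yields
\[
\Rcal(S_{b,k})\le C\sqrt{n_b(1+4^{-k}d_b)}+C2^{-k/4}\sqrt{d_bn_b}\le C2^{-k/4}U.
\]
The last step uses $\sqrt{n\ln(4L)}\le CU/L\le C2^{-k/4}U$. By the same estimate and Theorem~\ref{thm:union}, the set $S_k=\bigcup_bS_{b,k}$ satisfies $\Rcal(S_k)\le C2^{-k/4}U$ for $0\le k\le h$.

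Given $(w,s)$, assign to each level the largest $k\le h$ for which it is $k$-quiet. The level then contributes at most $\sup_{t\in S_k}\langle\sigma,t\rangle$ to $\langle\sigma,\psi(f)\rangle$, and this supremum is nonnegative. By Step~3, at most $C(k+1)^3\rho$ levels receive any given value $k<h$. Therefore
\[
\Rp(E^\pm+\Lcal)\le C\rho\sum_{k<h}(k+1)^3\Rcal(S_k)+L\,\Rcal(S_h)\le C\rho U.\qedhere
\]
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Let $p\ge2$ and $0<\gamma\le1/2$, and put $\bar p=\min(p,1/\gamma)$. Then
\[
c\,\bar p\left(1+\frac{\ln^2(\bar p\gamma)}{\ln(1/\gamma)}\right)\ \le\ \Gamma(p,\gamma)\ \le\ C\,\bar p\left(1+\frac{\ln^2(\bar p\gamma)}{\ln(1/\gamma)}\right).
\]
If $p\le\gamma^{-1/2}$, the lower bound holds even when all kernels are required to satisfy $\kappa_j(x,x)=1$ for all $x$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $p\le B$ this follows from~\eqref{eq:max}. For $p>B$, note that $E_\cup/B\subset E_\cup\cap[-1,1]^m$. Contraction gives
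\[
\Rp(E_\con)\le\Rcal(E_\con)=B\,\Rcal(E_\cup/B)\le B\,\Rp(E_\cup).
\]

\medskip
\emph{Lower bound.} In the examples the input space is $\{1,\dots,m\}$ and all labels are $+1$. If fewer than $p$ kernels are described, one of them is repeated.

First let $m=\lfloor\bar p\rfloor$, and for $j\le m$ let the feature of $\kappa_j$ be the indicator of the $j$th point. Then $\Rp(E_\cup)=1$ and $E_\con\supset[-1,1]^m$, so $\Gamma(p,\gamma)\ge c\bar p$. It remains to consider the case $p\le B$ and $\ln^2(B/p)\ge C_2\ln B$, where $C_2$ is a large absolute constant. Put
\[
q=\lfloor p/2\rfloor,\qquad D=\lceil\ln(4p)\rceil,\qquad L=\Bigl\lfloor\frac{\log_2(B/p)}{2C_1}\Bigr\rfloor.
\]
Since $B/p\ge\exp(\sqrt{C_2\ln p})$, a large enough $C_2$ ensures that $L\ge1$ and $D\le B/p$. Thus $q\sqrt D\,2^{C_1L}\le B$.

Take $q$ disjoint copies of the sample of Lemma~\ref{lem:example}. For each copy, define two kernels with features $\gamma v_i^+$ and $\gamma v_i^-$ on that copy and zero elsewhere. By (i), these kernels are bounded by $1$. Equal weights $1/(2q)$ show that $E_\con$ contains the product of $q$ copies of $\frac1{2q}(E^++E^-)$. By (ii),
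\[
\Rp(E_\con)\ge qLU/\sqrt2.
\]
On the other hand, (iii) and Theorem~\ref{thm:union} give
\[
\Rp(E_\cup)\le C\rho U+4\sqrt{n\ln(4p)}\le C\rho U.
\]
Hence
\[
\Gamma(p,\gamma)\ge\frac{cqL^2}{L+\ln q}\ge\frac{cp\ln^2(B/p)}{\ln B}.
\]

\medskip
\emph{Unit diagonal.} Let $p\le\sqrt B$. The ratio in~\eqref{eq:exchange} is always at least $1$, so we may assume that $B$ exceeds a large constant. Repeat the construction with $D=p\lceil\ln(4p)\rceil$ and $L=\lfloor(\log_2B)/(8C_1)\rfloor$. Then $q\sqrt D\le B^{7/8}$, so the kernels are again bounded by $1$, and now $\rho\le C$.

Append one nonnegative coordinate to each feature vector to bring its norm to $1$. This enlarges the ellipsoids, so the lower bound on $\Rp(E_\con)$ still holds. By (i), the new coordinate is constant on each level of the kernel's own copy, and it equals $1$ on all other copies. Thus (iii) gives $\Rp(E_j)\le CU+\sqrt m$. Since $m\ln(4p)=qn\ln(4p)\le U^2$, Theorem~\ref{thm:union} gives $\Rp(E_\cup)\le CU$. The ratio is therefore at least $cp\ln B$.
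\end{proof}

\section{Discussion}

In the present notation, the corrected argument of~\cite{hsm} bounds the left side of~\eqref{eq:exchange} by
\[
\frac1\gamma\left[\max_{1\le j\le p}\frac2m\sqrt{\sum_{i=1}^m\kappa_j(x_i,x_i)}+\sqrt{\frac{8\ln p}m}\,\right].
\]
Cortes, Mohri and Rostamizadeh~\cite{cmr} had obtained the order $\gamma^{-1}\sqrt{\ln p/m}$. Maurer, Pontil and Romera-Paredes~\cite{mpr} later attached the term $\ln p$ to the largest eigenvalue of the kernel matrices. All three estimate the unclipped class, so the resulting bounds are proportional to $1/\gamma$. The bound $\tilde O(\sqrt{(p+\gamma^{-2})/m})$ of Srebro and Ben-David~\cite{sbd} grows at least as fast.

The closest earlier work that exploits the clipping is~\cite{sst}. Its upper bound has the form~\eqref{eq:lowrank}, up to a logarithm, and can be applied to a sum of kernels. Even~\eqref{eq:lowrank}, with the best subspace, can lose a factor of order $1/\gamma$: take one feature vector of norm $1$ and all others zero, with $m\ge\gamma^{-2}$. In contrast, for fixed $p$ the bound~\eqref{eq:sum} is within a factor $O(\ln(1/\gamma))$ of the true value on every sample. It does not supersede the earlier bounds when $p$ is large, since it can grow linearly with $p$. We also note that the lower bound in Theorem~\ref{thm:main} concerns Rademacher complexities, and makes no claim about the error of a particular algorithm.

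The lower bounds of~\cite{sst} assume independent sub-Gaussian features. Lemma~\ref{lem:inverse} gives a converse to~\eqref{eq:lowrank} with no distributional assumption, at the price of discarding some points. Suppose that $\hR(\Ag(\Fcal_\kappa))\le\sqrt{d/m}$. Take $U=C_0\sqrt{dm}$, $K=1$, $\theta_0=4U/(\epsilon m)$ and $\Lambda$ large. After at most $\epsilon m$ points are removed, there is a subspace of dimension $O(d/\epsilon)$ from which the remaining feature vectors have total squared distance $O(\gamma^2dm)$.

Finally, convexity of the base classes would not be enough for Theorem~\ref{thm:upper}. Consider
\[
T_1=\{t(\one+u/B):0\le t\le B/2,\ u\in[-1,1]^m\},\qquad T_2=\{-t\one:0\le t\le B/2\}.
\]
Both sets are convex, contain $0$ and lie in $[-B,B]^m$. Every vector in $\psi(T_1\cup T_2)$ is within $2/B$, in each coordinate, of a constant vector in $[-1,1]^m$. Hence $\Rp(T_1\cup T_2)\le\sqrt m+2m/B$. Their convex hull contains $[-1/4,1/4]^m$, so for $m\ge B^2$ the exchange costs a factor of order $1/\gamma$. For two kernel classes it costs at most a factor of order $\ln(1/\gamma)$.

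\end{document}
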